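# AN INFINITE HORIZON LINEAR PROGRAM WHOSE T PERIOD APPROXIMATIONS ARE OF NEARLY MINIMAL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper constructs one stationary infinite horizon linear program, with fourteen bounded state variables and data independent of the discount factor $\alpha$, whose planning horizon cannot be compressed. Grinold's $T$ period approximation has $O(T)$ variables and gives the optimal value to within $14\alpha^T$ at every initial state. Let $3/4\le\alpha<1$ and $H=1/\log(1/\alpha)$, and let $T$ exceed a constant times $H\log^2H$. Then every linear program that takes the initial state as a right hand side parameter and meets the same error bound has at least a constant times $T/\log^5T$ inequalities. With a larger power of the logarithm, the bound also holds for a version with rational data, and for approximation by second order cone programs.

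## 0. INTRODUCTION

This paper asks how large a finite program must be if it is to stand in for an infinite future. Grinold [9] replaced the infinite program by one with $T$ ordinary periods and one aggregated period. He argued for this procedure by showing that two rivals can fail. That leaves open whether some other procedure is far more economical. Since the data are stationary, one might hope to represent the distant future by a few periods of increasing length.

There are three conclusions, each for a single explicit program and for sufficiently high accuracy: (1) no linear program improves on the size of Grinold's approximation by more than a power of $\log T$; (2) convex quadratic salvage values and second order cone constraints do not change this; (3) the bound persists if a salvage value is only required to produce good decisions in an arbitrary linear initial stage.

The infinite problem, in the notation of [9], is

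$$
V(s)=\max\Big\{\sum_0^\infty\alpha^tpx_t \;:\; Ax_0=s,\quad Ax_t=b+Kx_{t-1},\quad x_t\ge0\Big\}. \tag{1}
$$

Its $T$ period approximation maximizes $\sum_0^T\alpha^tpx_t$ subject to the constraints of periods $0,\dots,T-1$ and

$$
(A-\alpha K)x_T=\frac b{1-\alpha}+Kx_{T-1},\qquad x_T\ge0. \tag{2}
$$

The resulting value is $V^T(s)$.

A *model* is any function of the form

$$
W(s)=\sup\{\ell(s,x,x')\;:\;Mx+M'x'=Ns+h,\quad x\in\mathcal K\}, \tag{3}
$$

with $\ell$ affine and $x'$ free. The model is *linear* if $\mathcal K$ is a nonnegative orthant, and *conic* if $\mathcal K$ is a product of half lines and second order cones. Its *size* is the dimension of $\mathcal K$, so equations and free variables are not counted. Its *error* is the supremum of $|W-V|$ over the state space. The coefficients are arbitrary real numbers and may depend on $\alpha$ and on the accuracy sought. Truncation, linear salvage values, primal and dual equilibrium corrections, aggregation of periods and cutting plane approximations all produce linear models.

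Section one defines the program. Section two shows that $V^T$ has error at most $14\alpha^T$. Section three studies nearly optimal solutions from certain initial states. Section four proves a lower bound for nonnegative factorizations. Section five combines these into the main result, Theorem 2, and states its limits. Two lemmas are proved in the appendix.

Corrections for end effects are studied in [9], [10] and [16], and aggregation of periods in [3] and [14]. For the structured programs of [11], one aggregated period represents the stationary future exactly. These works analyze particular procedures.

Lower bounds against all formulations go back to Yannakakis [17], with extensions to cones in [8] and to approximation in [4]. The exponential bounds of [7] and [15], and the nearly linear bound of Kwan, Sauermann and Zhao [13], require the dimension to grow. In fixed dimension, Fawzi [6] showed that the $3\times3$ semidefinite cone, which also appears below, has no exact second order cone formulation.

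The closest result is that of Ben-Tal and Nemirovski [2]: approximating a disc to within $\varepsilon$ takes on the order of $\log(1/\varepsilon)$ inequalities. Their face counting argument can give no more than order $\log(1/\varepsilon)$ in a fixed dimension. For $\varepsilon=\alpha^T$ this is $T/H$, where $H=1/\log(1/\alpha)$ is the effective horizon. The issue is the missing factor $H$.

Two ideas are borrowed from this literature. The rule that generates a parabola in section one is a reflection relation in the sense of [2] and [12]. Testing a factorization against a signed measure, as in section four, is the hyperplane separation method used in [15]. The new ingredients are the stationary timing mechanism and Lemma 2.

Logarithms are natural unless marked, and $\lambda=\log(1/\alpha)$. The symbol $|\cdot|$ applied to a state is the sum of the absolute values of its real coordinates. The letter $C$ and the notation $O(\cdot)$ involve constants that depend only on the numbers $c_0,\kappa$ of section one. Equation (2) of section one is cited elsewhere as (1:2).

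## 1. ASSUMPTIONS AND DATA

The program involves a complex number $\omega$ of modulus one. The only assumption is

**D:** There are $0<c_0\le1$ and $\kappa\ge1$ such that $|\omega^j-1|\ge c_0j^{-\kappa}$ for all integers $j\ge1$.

The number $\omega=\exp(2\pi i\sqrt2)$ satisfies D with $\kappa=1$, because $j\sqrt2$ is at distance at least $1/(4j)$ from the integers. By Baker's theorem ([1], Theorem 3.1), every algebraic $\omega$ that is not a root of unity satisfies D for some $\kappa$. The choice $\omega=(3+4i)/5$ makes all the data rational.

A state is $s=(\tau,\sigma,\nu,\chi,Z,w)$. Here $\tau,\sigma,\nu$ are real, $\chi$ is complex, $Z$ is a symmetric $3\times3$ matrix, and $w=(w_0,w_1,w_2)$. This makes fourteen real coordinates, and the state space is $\Omega=[-1,1]^{14}$. Put

$$
\Gamma=\{w:0\le w_2\le w_1\le w_0\},\qquad
J=\begin{bmatrix}1&0&0\\-1&1&0\\0&0&1\end{bmatrix},\qquad
D(y)=\begin{bmatrix}y_0&0&y_1\\0&0&0\\y_1&0&y_2\end{bmatrix}.
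$$

Let $\Pi$ be the polytope of pairs $(s,s')\in\Omega\times\Omega$ for which there exist a scalar $\beta$ and vectors $y,z\in\Gamma$ satisfying

$$
0\le\beta\le\sigma\le\tau,\qquad\text{each real coordinate of }\nu,\chi,Z\text{ lies in }[-\tau,\tau], \tag{1}
$$

$$
\tau'=\tau-\sigma,\qquad\sigma'=\sigma,\qquad\nu'=\nu-\beta,\qquad\chi'=\omega^{-1}(\chi-\beta), \tag{2}
$$

$$
w=y+z,\qquad y_0\le\beta,\qquad z_0\le\sigma-\beta,\qquad Z'=J(Z-D(y))J^\top, \tag{3}
$$

$$
w_0'\ge z_0,\qquad \frac{z_1}2\le w_1'\le z_0-\frac{z_1}2,\qquad w_2'-w_1'=\frac{z_2}4-\frac{z_1}2. \tag{4}
$$

**The program.** In state $s_t\in\Omega$, the planner selects any $(\tilde s_t,s_{t+1})\in\Pi$ and pays $|\tilde s_t-s_t|$. Thus he may correct the state at unit cost, after which a transition in $\Pi$ is free. $V(s)$ is minus the least discounted cost from $s_0=s$.

Condition (4) says that $w'$ is a nonnegative multiple of $(1,0,0)$ plus a convex combination of

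$$
F_0z=(z_0,\;z_1/2,\;z_2/4),\qquad F_1z=(z_0,\;z_0-z_1/2,\;z_0-z_1+z_2/4).
$$

Both maps send $\Gamma$ into itself. On vectors $(1,\xi,\xi^2)$ they act by $\xi\mapsto\xi/2$ and $\xi\mapsto1-\xi/2$. So $w$ can build a point of a parabola, one binary digit per period. A gate $\beta$ delivers $w$ against an outstanding order $Z$. The initial values of $\nu$ and $\chi$ will determine when the gate opens, and those of $\tau$ and $\sigma$ will set a deadline.

To obtain the form (0:1), list the vertices of the polytope

$$
\{(s,\tilde s,s',\pi):s\in\Omega,\ (\tilde s,s')\in\Pi,\ -28\le\pi\le-|\tilde s-s|\}.
$$

Each vertex supplies a column $(s,1)$ of $A$, a column $(s',0)$ of $K$, and an entry $\pi$ of $p$. Take $b=(0,\dots,0,1)$ and identify $s$ with $(s,1)$. The vectors $x_t$ are then convex weights on the vertices. None of the data depends on $\alpha$.

Assumptions I, II and III(i) of [9] hold. Indeed, every state has a feasible solution, all feasible solutions are bounded, and the last row of $A-\mu K$ is strictly larger than $p$ for every $\mu$.

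## 2. THE OPTIMAL VALUE FUNCTION

The program is well behaved, uniformly in the discount factor.

**Proposition 1:**

$V$ is concave on $\Omega$, $V(0)=0$, and $|V(s)-V(\bar s)|\le|s-\bar s|$. For $T\ge1$, $V^T$ is a linear model of size $O(T)$, and

$$
V\le V^T\le V+14\alpha^T.
$$

**Proof:**

Concavity follows from (0:1). Costs are nonnegative and $(0,0)\in\Pi$, so $V(0)=0$. A sequence of choices in $\Pi$ can be used from either $s$ or $\bar s$, and only the first payment changes. This proves the Lipschitz bound.

Replacing $x_T$ by $\sum_{t\ge T}\alpha^{t-T}x_t$ turns an infinite solution into a $T$ period solution of the same value. Hence $V\le V^T$, as in [9]. Conversely, follow a $T$ period solution through period $T-1$, then correct the state to $0$ and remain there. This discards the nonpositive term $\alpha^Tpx_T$ and costs at most $14\alpha^T$. ||

## 3. THE CLASS OF NEARLY OPTIMAL SOLUTIONS

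This section finds a level set of $V$ that contains many matrices of rank one and consists of nearly positive semidefinite matrices.

Let $3/4\le\alpha<1$, so that $\lambda<1/e$. Let $S$ and $L$ be integers with $S\ge C$ and $1\le L\le2\log S$. Put

$$
\rho=S^{-4L},\qquad k=\lceil12L\log_2S\rceil+1,\qquad\theta=c_0k^{-\kappa}/4.
$$

Then $2^{1-k}\le\rho^3$ and $k=O(\log^2S)$.

By averaging, there is a $\zeta$ on the unit circle such that at least $S\theta/\pi$ of the points $\omega^t$, $0\le t<S$, lie at angle less than $\theta$ from $\zeta$. The interval $[\cos2\theta,\cos\theta]$ has length at least $\theta^2\ge3/S$. It therefore contains a number $\gamma$ for which

$$
a_t=\operatorname{Re}(\bar\zeta\omega^t)-\gamma\quad\text{satisfies}\quad|a_t|\ge S^{-2},\qquad0\le t<S. \tag{1}
$$

Let $G=\{t:0\le t<S,\ a_t>0\}$. Distinct $t,t'\in G$ satisfy $|\omega^{t-t'}-1|<4\theta$, so D gives $|t-t'|>k$. Let $G^*$ be $G$ without its first element. Then

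$$
|G^*|\ge S\theta/\pi-1\ge\frac S{C\log^{2\kappa}S}. \tag{2}
$$

For a symmetric $Z$ with entries in $[-1,1]$, define the initial state

$$
s(Z)=\Big(1,\ \frac1S,\ \frac{|G|}S,\ \frac1S\sum_{t\in G}\omega^t,\ Z,\ 0\Big).
$$

Let $\Xi$ be the set of multiples of $2^{1-k}$ in $[0,1]$, and put $Z_{t,\xi}=S^{-3}(1,t,\xi)^\top(1,t,\xi)$. The period to which a component belongs is written in parentheses.

**Proposition 2:**

If $t\in G^*$ and $\xi\in\Xi$, then $V(s(Z_{t,\xi}))\ge-\alpha^S/S$.

**Proof:**

Starting from $0$, $k$ applications of the maps $\xi\mapsto\xi/2$ and $\xi\mapsto1-\xi/2$ reach every point of $\Xi$. Choose such a path $\xi_{t-k}=0,\dots,\xi_t=\xi$. Note that $t-k\ge1$ and that $G$ does not meet $[t-k,t-1]$.

Make no correction before period $S$. Take $\beta(i)=1/S$ for $i\in G$ and $\beta(i)=0$ otherwise. Take $w(i)=S^{-3}(1,\xi_i,\xi_i^2)$ for $t-k\le i\le t$ and $w(i)=0$ otherwise. Put $y=w$ in period $t$ and $z=w$ in the other periods.

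Then $Z(i)=Z_{t-i,\xi}$ for $i\le t$, and $Z(i)=0$ afterwards. Its entries are at most $1/S$. Also $\nu(i)$ and $|\chi(i)|$ are at most $\tau(i)=1-i/S$. Thus (1:1)–(1:4) hold for $i<S$. At time $S$ the only nonzero coordinate is $\sigma=1/S$. Correct it to zero and remain at the origin. ||

**Proposition 3:**

Let $\varepsilon>0$ and $V(s(Z))\ge-\alpha^S/S-3\varepsilon$. If $0\le u,v\le1$ and $q=(-u,-v/S,1)$, then

$$
qZq^\top\ge-\frac{CS^4\varepsilon}{\lambda^2\alpha^S}.
$$

**Proof:**

Take a solution with cost at most $\alpha^S/S+4\varepsilon$. Let $g_t$ and $-f_t$ be the $\tau$ and $\sigma$ components of $\tilde s_t-s_t$, and put

$$
E=\sum_{t=0}^S|\tilde s_t-s_t|-|f_S|.
$$

*The corrections are small.* Let $N=S+1/\lambda$ and $N_0=\lfloor N\rfloor$. By (1:1) and (1:2),

$$
0\le\tilde\tau(N_0)-(N-N_0)\tilde\sigma(N_0)=1-\frac NS+\sum_{t\le N_0}\big(g_t+(N-t)f_t\big).
$$

Multiplication by $\lambda\alpha^S$ gives

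$$
\frac{\alpha^S}S\le\sum_{t\le N_0}\Big(\lambda\alpha^S|g_t|+\alpha^S\big(1+\lambda(S-t)\big)|f_t|\Big). \tag{3}
$$

In the cost, each component of the correction at time $t$ has weight $\alpha^t=\alpha^Se^{\lambda(S-t)}$. For $t\le N_0$ this is at least each coefficient in (3), since $e^{\lambda(S-t)}\ge1/e>\lambda$ and $e^x\ge1+x$. For every component counted in $E$, the weight exceeds the coefficient in (3) by at least $\lambda^2\alpha^S/2$. The cost is therefore at least $\alpha^S/S+\lambda^2\alpha^SE/2$, and

$$
E\le\frac{8\varepsilon}{\lambda^2\alpha^S}. \tag{4}
$$

*The deadline is nearly met.* We have

$$
\tilde\tau(S)=\sum_{t\le S}g_t+\sum_{t<S}(S-t)f_t\le SE.
$$

By (1:1), the coordinates of $\tilde\nu(S),\tilde\chi(S),\tilde Z(S)$ are $O(SE)$. The entries of $J^{-t}$ are at most $S$ for $t\le S$. Solving the recursions (1:2) and (1:3) gives

$$
\sum_{t<S}\beta(t)=\frac{|G|}S+O(SE),\qquad\sum_{t<S}\beta(t)\omega^t=\frac1S\sum_{t\in G}\omega^t+O(SE), \tag{5}
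$$

$$
Z=\sum_{t<S}J^{-t}D(y(t))(J^{-t})^\top+O(S^3E). \tag{6}
$$

*The gate is nearly open or nearly shut.* Let $\beta^*(t)$ equal $1/S$ on $G$ and $0$ elsewhere. From (5),

$$
\sum_{t<S}a_t(\beta^*(t)-\beta(t))=O(SE).
$$

Since $0\le\beta(t)\le1/S+E$ and $|a_t|\le2$, each term is at least $|a_t|\,|\beta^*(t)-\beta(t)|-4E$. By (1), $\beta(t)=\beta^*(t)+O(S^3E)$. Hence, by (1:3), in each period $t<S$ one of $y(t),z(t)$ has all its coordinates at most $\eta$, where $\eta=O(S^3E)$.

*The deliveries are nearly semidefinite.* For $w\in\Gamma$ define

$$
d(w)=\max\Big\{0,\ -\min_{\xi\in\mathbb R}(w_2-2\xi w_1+\xi^2w_0)\Big\}.
$$

The minimum is attained in $[0,1]$. Thus $d$ is sublinear and has Lipschitz constant $4$ in the maximum norm. Substitution shows that $d(F_0z)=d(F_1z)=d(z)/4$ and $d(1,0,0)=0$. Consequently, for $t<S$,

$$
\max\{d(y(t)),d(z(t))\}\le d(w(t))+4(\eta+E),\qquad d(w(t+1))\le d(z(t))/4.
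$$

As $w(0)=0$, induction gives $d(w(t))\le2(\eta+E)$ and $d(y(t))\le6(\eta+E)$.

Finally, with $\xi=u+vt/S$,

$$
qJ^{-t}D(y)(J^{-t})^\top q^\top=y_2-2\xi y_1+\xi^2y_0\ge-d(y).
$$

By (6), $qZq^\top\ge-CS^4E$. Now apply (4). ||

## 4. NONNEGATIVE FACTORIZATIONS

The two propositions are linked by the identity $S^3qZ_{t,\xi}q^\top=(\xi-u-vt/S)^2$. For one value of $t$, this square can be approximated by a sum of logarithmically many nonnegative products, by [2]. The next theorem shows that almost nothing is saved by treating many values of $t$ together. Let $U=[1/8,3/8]^2$.

**Theorem 1:**

Let $S\ge2$ and $L\ge1$ be integers, let $\rho=S^{-4L}$, and let $G^*$ be any set of $n$ integers in $[0,S)$. Suppose that bounded, measurable, nonnegative functions $\varphi_i,\psi_i$ satisfy

$$
\Big|(\xi-u-vt/S)^2-\sum_{i=1}^r\varphi_i(t,\xi)\psi_i(u,v)\Big|\le\frac{\rho^2}{36} \tag{1}
$$

for all $t\in G^*$, $\xi\in[0,1]$ and $(u,v)\in U$. Then

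$$
r\ge\frac n{CL^2S^{1/L}\log S}.
$$

**Proof:**

For a function $g(t,\xi)$, extended by zero outside $0\le\xi\le1$, define

$$
m_ag(u,v)=\sum_{t\in G^*}\frac1{2a}\int_{-a}^ag(t,\,u+vt/S+x)\,dx,\qquad\Lambda g=m_\rho g-2m_{\rho/2}g. \tag{2}
$$

For $(u,v)\in U$, the windows used by $\Lambda$ lie inside $[0,1]$. Fix $(u,v)$ and apply this functional to (1). The square contributes $n\rho^2/3-2n\rho^2/12=n\rho^2/6$. The error contributes at most $3n\rho^2/36$ in absolute value. Therefore

$$
\sum_i\psi_i\,\Lambda\varphi_i\ge n\rho^2/12\quad\text{on }U. \tag{3}
$$

Consider one nonzero term $\varphi\psi$, scaled so that $\sup\varphi=1$. By (1), $\psi\le2$. Where $\psi\le\rho^2/S$ we have $\psi\Lambda\varphi\le\rho^2$. Divide the rest of $U$ into $O(L\log S)$ sets of the form $\{h/2<\psi\le h\}$.

At a point of such a set, (1) implies that $\varphi\le4\rho^2/h$ throughout the windows used by $\Lambda$. With $g=\min\{1,h\varphi/(4\rho^2)\}$, it follows that

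$$
\psi\,\Lambda\varphi\le4\rho^2(\Lambda g)_+
$$

on that set. Lemma 2 of the appendix bounds $\int_U(\Lambda g)_+$ by $CLS^{1/L}$. Summing over the sets,

$$
\int_U\psi\,\Lambda\varphi\le C\rho^2L^2S^{1/L}\log S.
$$

Integration of (3) completes the proof. ||

## 5. FINITE APPROXIMATIONS

**Theorem 2:**

Consider the program of section one, with $3/4\le\alpha<1$. Let $T\ge C$ and $2\le L\le\log T$ be integers such that $\alpha^T\le T^{-42L}$. Then every linear model with error at most $14\alpha^T$ has size at least

$$
\frac{T^{1-1/L}}{C\log^{2\kappa+3}T}. \tag{1}
$$

For conic models the same holds with $2\kappa+5$ in place of $2\kappa+3$.

**Proof:**

Let the model have size $r$. We may assume $r\le T$. Put $\varepsilon=14\alpha^T$ and $S=\lfloor T/2\rfloor$, and use the notation of section three.

Let $Q$ be the set of symmetric $Z$, with entries in $[-1,1]$, such that (0:3) has a feasible point at $s(Z)$ with objective at least $-\alpha^S/S-2\varepsilon$. This describes $Q$ as a projection, using $\mathcal K$ and thirteen more inequalities.

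By Proposition 2, $Q$ contains $Z_{t,\xi}$ for all $t\in G^*$ and $\xi\in\Xi$. Every $Z\in Q$ satisfies the hypothesis of Proposition 3. Moreover $\lambda T\ge1$, so

$$
\frac{S^7\varepsilon}{\lambda^2\alpha^S}\le14\,T^9\alpha^{T/2}\le14\,T^{9-21L}\le14\rho^3.
$$

Hence, for each $(u,v)\in U$, the affine function $Z\mapsto S^3qZq^\top+C\rho^3$ is nonnegative on $Q$. Its value at $Z_{t,\xi}$ is

$$
(\xi-u-vt/S)^2+C\rho^3\le2.
$$

Restrict $(u,v)$ to a finite grid of mesh at most $\rho^3$, and apply Lemma 1 of the appendix with $\delta=\rho^3$. This represents the values, to within $\rho^3$, by $r'$ nonnegative products. For a linear model $r'\le r+14$. For a conic model $r'\le C(r+14)\log^2T$.

Extend the factors to $\xi\in[0,1]$ and $(u,v)\in U$ by rounding to the grids. The total error in (4:1) is $O(\rho^3)$, which is below $\rho^2/36$ for large $T$. Theorem 1 and (3:2) give

$$
r'\ge\frac{S^{1-1/L}}{CL^2\log^{2\kappa+1}S}.
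$$

Since $2\le L\le\log T$ and $T$ is large, both claims follow. ||

A fixed $L$ gives a bound at accuracy polynomial in $1/T$. The largest $L$ gives the result stated in the abstract.

**Corollary 1:**

Let $3/4\le\alpha<1$ and $T\ge CH\log^2H$. The least size of a linear model with error at most $14\alpha^T$ lies between

$$
\frac T{C\log^{2\kappa+3}T}\qquad\text{and}\qquad CT,
$$

and $V^T$ meets the upper bound. For conic models the exponent is $2\kappa+5$. When $\omega=\exp(2\pi i\sqrt2)$, the two exponents are $5$ and $7$.

**Proof:**

The hypothesis gives $T/H\ge42\log^2T$, that is, $\alpha^T\le T^{-42\log T}$. Take $L=\lfloor\log T\rfloor$, so that $T^{1/L}\le e^2$, and use Theorem 2 and Proposition 1. ||

A planner may care only about the decision to which a salvage value leads. Suppose an initial stage selects $s\in\Omega$, earns a linear reward $qs$, and passes $s$ to the infinite program.

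**Corollary 2:**

Let $\alpha,T,L$ be as in Theorem 2, and let $W$ be a model that is finite on $\Omega$. Suppose that for each $q\in[-1,1]^{14}$, some maximizer of $qs+W(s)$ on $\Omega$ is within $\alpha^{2T}$ of optimal for $qs+V(s)$. Then the size bounds of Theorem 2 hold for $W$.

**Proof:**

Let $W^*(q)$ and $V^*(q)$ be the two maxima. Fix $q$ and an integer $N$, and let $s_i$ be the stated maximizer for $iq/N$. From $iq/N$ to $(i+1)q/N$, the increment of $W^*$ lies in $[qs_i/N,\ qs_{i+1}/N]$. The increment of $V^*$ lies within $\alpha^{2T}$ of the same interval. Summing, with $N=\lceil5\alpha^{-T}\rceil$, gives

$$
|W^*(q)-W^*(0)-V^*(q)+V^*(0)|\le N\alpha^{2T}+28/N\le14\alpha^T.
$$

By the minimax theorem,

$$
\widehat W(s):=\sup_{\bar s\in\Omega}\big(W(\bar s)-|s-\bar s|\big)=\min_{q\in[-1,1]^{14}}\big(W^*(q)-qs\big).
$$

The same operation leaves $V$ unchanged, by Proposition 1. Thus $\widehat W$ plus a constant is a model with error at most $14\alpha^T$. Its size exceeds that of $W$ by at most $56$, so Theorem 2 applies. ||

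Some hypothesis on the accuracy is necessary.

**Example 1:**

The minimum of supporting planes to $V$ at the points of an interior $\varepsilon/2$-net is a linear model with error at most $\varepsilon$ and size $O(\varepsilon^{-14})$, whatever the discount factor. If $\alpha^T\ge T^{-1/15}$, this meets the error bound $14\alpha^T$ with size $O(T^{14/15})$.

Theorem 2 is a worst case result, and particular programs may have much smaller models. It concerns a model that serves all initial states, as a salvage value must. It does not bound the time needed to evaluate $V$ at one state, and it does not cover semidefinite or integer formulations.

## 6. APPENDIX

The first lemma is a standard consequence of [17], [8] and [2], with a rescaling of the kind used in [5]. The second is the estimate behind Theorem 1.

**Lemma 1:**

Let $Q$ be a projection of the solution set of linear equations in free variables and variables $x\in\mathcal K$, where $\dim\mathcal K=r\ge1$. Let $Z_j$ be finitely many points of $Q$. Let $h_l$ be finitely many affine functions, nonnegative on $Q$, with $h_l(Z_j)\le2$.

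(i) If $\mathcal K$ is an orthant, then $h_l(Z_j)$ is a sum of $r+1$ products $\varphi_i(j)\psi_i(l)$ with nonnegative factors.

(ii) If $\mathcal K$ is a product of half lines and second order cones, and $0<\delta<1/2$, the same holds to within $\delta$ with $O(r\log(r/\delta))$ products.

**Proof:**

By linear programming duality, $h_l=\psi_0(l)+\sum_i\psi_i(l)x_i$ on the solution set, with nonnegative coefficients. Evaluating at a preimage of $Z_j$ proves (i). The bound $h_l(Z_j)\le2$ is not needed for this part.

For (ii), a second order cone of dimension $m\ge3$ can be expressed by $m-2$ cones of dimension three. Each of these is isomorphic to the cone of positive semidefinite $2\times2$ matrices. Replace each factor by the smallest face containing all its feasible values. An average of feasible points then lies in the relative interior of the product, and conic duality gives

$$
h_l(Z_j)=\psi_0(l)+\sum_i\langle X_i(j),Y_i(l)\rangle.
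$$

There are at most $r$ terms in the sum, each pairing nonnegative scalars or positive semidefinite $2\times2$ matrices.

Consider a matrix term. If the $X(j)$ have a singular sum, they are multiples of one matrix, and the term is a single product. Otherwise choose a matrix of largest determinant in their convex hull. Transform it to the identity by a congruence, and apply the dual congruence to the $Y(l)$. Optimality gives $\operatorname{tr}X(j)\le2$. Averaging the inequalities $\langle X(j),Y(l)\rangle\le2$ gives $\operatorname{tr}Y(l)\le2$. Now

$$
\langle X,Y\rangle=\tfrac12(\operatorname{tr}X)(\operatorname{tr}Y)(1+x\cdot y),
$$

where $x$ and $y$ are points of the unit disc determined by $X$ and $Y$ respectively.

By [2], some polygon between the unit disc and its dilate by $1+\delta'$ is a projection of a system of $O(\log(1/\delta'))$ inequalities. By (i), $1+\delta'+x\cdot y$ is a sum of $O(\log(1/\delta'))$ nonnegative products. Take $\delta'=\delta/(2r)$. ||

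**Lemma 2:**

In the setting of Theorem 1, every measurable $g$ with $0\le g\le1$ satisfies

$$
\int_U(\Lambda g)_+\le CLS^{1/L}.
$$

**Proof:**

Put $\rho_0=\rho/2$ and $\rho_j=\rho S^{4(j-1)}$ for $1\le j\le L+1$, so that $\rho_{L+1}=1$. Let $\mu_j=m_{\rho_j}g$ and $B=2S^{1/L}$. Then $0\le\mu_j\le S$ and $\Lambda g=\mu_1-2\mu_0$.

At a point where $\mu_1>\max\{1,2\mu_0\}$, let $j\ge1$ be the first index with $\mu_{j+1}\le B\mu_j$. Such a $j\le L$ exists because $B^L>S$. For this index,

$$
\mu_j\ge\mu_1,\qquad\mu_j>2\mu_{j-1},\qquad1+\mu_{j+1}\le2B\mu_j.
$$

It follows that, at every point,

$$
(\Lambda g)_+\le1+8B\sum_{j=1}^L\frac{(\mu_j-\mu_{j-1})^2}{1+\mu_{j+1}}. \tag{1}
$$

It suffices to bound the integral of each quotient by an absolute constant.

Fix $j$ and put $\Theta=1/(1+\mu_{j+1})$. Write

$$
\mu_j-\mu_{j-1}=\sum_{t\in G^*}\Delta_t(u+vt/S),
$$

where $\Delta_t$ is the difference of the moving averages of $g(t,\cdot)$ with radii $\rho_j$ and $\rho_{j-1}$. Expand the square.

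*Diagonal terms.* Both averages lie in $[0,1]$, so $\sum_t\Delta_t^2\le\mu_j+\mu_{j-1}$. Fix $v$. Each $\mu_i$ is then a moving average, in $u$, of $\mu(u)=\sum_tg(t,u+vt/S)$.

Let $I$ be an interval of length $\rho_{j+1}/2$, and let $X$ be the integral of $\mu$ over the concentric interval three times as long. On $I$ we have $\mu_{j+1}\ge X/(2\rho_{j+1})$. For $i\le j$ we have $\int_I\mu_i\,du\le X$. Hence $\int_I\mu_i\Theta\,du\le4|I|$. The range of $u$ is covered by such intervals of total length at most one. The diagonal terms therefore contribute at most $8$.

*Other terms.* The difference of the two averaging kernels has a primitive supported in $[-\rho_j,\rho_j]$ and bounded by $1/2$. So $\Delta_t$ has a primitive bounded by $\rho_j$.

For $t\ne t'$, change variables from $(u,v)$ to $(x,v)$, where $x=u+vt'/S$. The Jacobian is one. With $x$ fixed, $v$ ranges over an interval of length less than one, and $\Delta_{t'}(x)$ is a constant of modulus at most one. As a function of $v$, $\Delta_t(x+v(t-t')/S)$ has a primitive bounded by $S\rho_j$. The weight $\Theta$ is at most one and has Lipschitz constant at most $S/\rho_{j+1}$ in $v$. Integration by parts bounds the absolute value of the integral over $v$ by

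$$
S\rho_j\Big(2+\frac S{\rho_{j+1}}\Big)\le\frac{3S^2\rho_j}{\rho_{j+1}}=\frac3{S^2}.
$$

The range of $x$ has length less than one, and there are at most $S^2$ pairs. These terms contribute at most $3$.

Each quotient in (1) thus has integral at most $11$. ||
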